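# A short proof of the wealth bound for on-line portfolio selection algorithms based on linear learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** On-line portfolio; Linear learning; Universal portfolio; Constant rebalanced portfolio; Arithmetic–geometric mean inequality

**Abstract.** The algorithms LF(δ) of Zhang, Zhang, Yang and Xu form a class of on-line portfolio strategies containing the exponentiated gradient update. For $N$ stocks with price relatives in $[r,1]$, $r>0$, their logarithmic wealth after $T$ days is at most $\ln N/\delta+\delta T/(8r^2)$ below that of any constant rebalanced portfolio. The proofs known to us obtain this constant from Hoeffding's lemma. We give a short proof, valid for every $\delta>0$, that uses neither that lemma nor relative entropy and takes no derivatives. Averaging over the trading days before taking the logarithm leaves only a weaker estimate to prove, and this estimate follows from the series of $\sinh$. We also show that the weaker estimate is necessary for the bound to hold over the whole class and all such markets.

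## 1. Introduction

Portfolio theory since Markowitz [1] has mostly relied on a statistical model of prices. Cover [2] showed that, without any model, a sequential investor can match the growth rate of the best constant rebalanced portfolio (BCRP). Helmbold et al. [3] obtained a guarantee of this kind for the inexpensive update EG(η). Zhang et al. [4] then allowed each multiplier in that update to range over an interval. Their main result, Theorem 4.1 of [4], is a wealth bound for the resulting class LF(δ), with universality as a consequence.

In this paper we give a simpler proof of that theorem, with the same constants. Put $a=\delta/(8r^2)$, and let $Z_t$ be the normalizing factor of the update. The earlier arguments linearize the logarithm of each day's return, which leads them to the estimate
$$Z_t\le \exp\bigl(\delta(1+a)\bigr).$$
This is a case of Hoeffding's lemma [5]. We instead apply the arithmetic–geometric mean inequality once, across all days. The same wealth bound then needs only
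$$Z_t\le \exp\bigl(\delta e^{a}\bigr),$$
and there is enough room in this estimate for a one-variable power series bound to prove it.

Section 2 fixes notation and reviews the earlier proofs, and Section 3 describes LF(δ). The new proof is in Section 4, followed by the two further theorems of [4]. Section 5 shows that the estimate we use cannot be weakened, and Section 6 concludes.

## 2. Formal notations and literature review

There are $N\ge2$ stocks. On day $t=0,\dots,T-1$ the investor holds a portfolio $\mathbf w^t$ from
$$\mathbf B=\Bigl\{\mathbf w:\ w_i\ge0,\ \sum_{i=1}^N w_i=1\Bigr\}.$$
The vector $\mathbf x^t$ of positive price relatives is then revealed, and wealth is multiplied by $\mathbf w^t\cdot\mathbf x^t$. The regret against the constant rebalanced portfolio $\mathbf w\in\mathbf B$ is
$$R_T(\mathbf w)=\sum_{t=0}^{T-1}\ln(\mathbf w\cdot\mathbf x^t)-\sum_{t=0}^{T-1}\ln(\mathbf w^t\cdot\mathbf x^t).$$
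A strategy is *universal* on a set of markets if $\limsup_{T\to\infty}\sup R_T(\mathbf w)/T\le0$, where the supremum is over those markets and all $\mathbf w\in\mathbf B$.

The proofs in [3,4] follow the relative entropy between $\mathbf w$ and $\mathbf w^t$. They bound its daily change by linearizing the logarithm and using the Bernoulli case of Hoeffding's lemma,
$$\ln(1-p+pe^s)\le ps+s^2/8\qquad(0\le p\le1),$$
which is proved by estimating a second derivative. The shortest earlier proof we know is that of Cesa-Bianchi and Lugosi [6, Chapter 10]. It is written for EG(η) and adapts directly to LF(δ). It linearizes and then applies the analysis of exponential weights, so it avoids relative entropy but still rests on Hoeffding's lemma. Orabona [7] treats EG(η) through online convex optimization. Tsai, Cheng and Li [8] use self-concordance and relative smoothness to obtain a different bound for EG(η), with better dependence on $r$ for small η.

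Several ingredients of our proof are old. Following a single weight through the updates, and letting a multiplier lie between an exponential and its chord, go back to Littlestone and Warmuth [9] and Freund and Schapire [10]. Bounding the shortfall in growth rate by the logarithm of an average return ratio is the idea of Cover's error bound for log-optimal portfolios [11]. The inequality $\sinh y\le ye^{y^2/6}$ is classical. Our contribution is the observation that these combine to give the constant $1/8$ without Hoeffding's lemma.

## 3. On-line portfolio selection algorithm LF(δ)

Fix $\delta>0$, suppose $0<x_i^t\le1$, and write $p_t=\mathbf w^t\cdot\mathbf x^t$. The algorithm of [4] has three steps.

- *Initialization.* Start from $\mathbf w^0=(1/N,\dots,1/N)$.
- *Choice of coefficients.* After day $t$, choose any numbers $c_i^t$ with
$$e^{\delta x_i^t/p_t}\le c_i^t\le 1+\bigl(e^{\delta/p_t}-1\bigr)x_i^t.\tag{1}$$
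- *Normalization.* Put $Z_t=\sum_j w_j^tc_j^t$ and $w_i^{t+1}=w_i^tc_i^t/Z_t$.

The interval in (1) is nonempty: for $x\in[0,1]$ and $s\ge0$, the inequality $e^{sx}-1\le x(e^s-1)$ holds term by term. Always choosing the left endpoint gives EG(δ). The bounds in Section 4 hold for every choice of coefficients.

## 4. Competitive analysis of LF(δ)

The following is Theorem 4.1 of [4], without its restriction $\delta\le1$.

**Theorem 4.1.** *Suppose $0<r\le x_i^t\le1$ for all $i$ and $t$, and let $\mathbf w\in\mathbf B$.*

*(i) For every $\delta>0$, the portfolios of LF(δ) satisfy*
$$\sum_{t=0}^{T-1}\ln(\mathbf w^t\cdot\mathbf x^t)\ \ge\ \sum_{t=0}^{T-1}\ln(\mathbf w\cdot\mathbf x^t)-\frac{\ln N}{\delta}-\frac{\delta T}{8r^2}.$$

*(ii) If $r\sqrt{2\ln N/T}\le\delta\le2r\sqrt{2\ln N/T}$, then $R_T(\mathbf w)/T\le\frac{5}{4r}\sqrt{\ln N/(2T)}$. With δ so tuned to $r$ and $T$, LF(δ) is therefore universal on these markets.*

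**Proof.** (i) Put $a=\delta/(8r^2)$ and $\lambda=\delta e^a$. Since
$$e^y-1=ye^{y/2}\sum_{k\ge0}\frac{(y/2)^{2k}}{(2k+1)!}\qquad\text{and}\qquad(2k+1)!=\prod_{j=1}^k2j(2j+1)\ge6^kk!,$$
we have
$$ye^{y/2}\le e^y-1\le ye^{y/2+y^2/24}\qquad(y\ge0).\tag{2}$$

Fix a day $t$ and let $s=\delta/p_t$. As $p_t\ge r$, we have $s^2\le8a\delta$, so
$$\frac s2+\frac{s^2}{24}\le\sqrt{2a\delta}+\frac{a\delta}{2}\le a+\frac\delta2+\frac{a\delta}{2}\le a+\frac\lambda2.$$
The upper bound in (1) and the two halves of (2) now give
$$Z_t-1\le p_t(e^s-1)\le\delta e^{a+\lambda/2}=\lambda e^{\lambda/2}\le e^\lambda-1.\tag{3}$$

Thus $Z_t\le e^\lambda$. By the lower bound in (1), every stock $i$ satisfies
$$1\ge w_i^T\ge\frac1N\exp\Bigl(\delta\sum_{t=0}^{T-1}\frac{x_i^t}{p_t}-\lambda T\Bigr),\qquad\text{hence}\qquad\frac1T\sum_{t=0}^{T-1}\frac{x_i^t}{p_t}\le e^a+\frac{\ln N}{\delta T}.\tag{4}$$
Average (4) with the weights $w_i$ and apply the arithmetic–geometric mean inequality:
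$$\Bigl(\prod_{t=0}^{T-1}\frac{\mathbf w\cdot\mathbf x^t}{p_t}\Bigr)^{1/T}\le\frac1T\sum_{t=0}^{T-1}\frac{\mathbf w\cdot\mathbf x^t}{p_t}\le e^a+\frac{\ln N}{\delta T}\le\exp\Bigl(a+\frac{\ln N}{\delta T}\Bigr).\tag{5}$$
The last step is $e^a+u\le e^a(1+u)\le e^{a+u}$ for $a,u\ge0$. Taking logarithms proves (i).

(ii) Write $\delta=\theta r\sqrt{2\ln N/T}$ with $1\le\theta\le2$. By (i),
$$\frac{R_T(\mathbf w)}{T}\le\Bigl(\frac1\theta+\frac\theta4\Bigr)\frac1r\sqrt{\frac{\ln N}{2T}}\le\frac5{4r}\sqrt{\frac{\ln N}{2T}},$$
which tends to $0$. □

In [4] the endpoints of the interval in (ii) are printed in reverse order. The proof there also has $3/4$ where we have $5/4$. That value does not follow from (i), since $1/\theta+\theta/4\ge1$, but the conclusion of universality is unaffected.

The other two theorems of [4] remove the need to know $r$ and $T$. They follow from Theorem 4.1 by the smoothing and doubling arguments of [3], which we include for completeness. As in [3,4], we now rescale each day's price relatives so that $\max_i x_i^t=1$. Rescaling does not change the regret of a given sequence of portfolios.

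Let $\mathbf 1=(1,\dots,1)$. The algorithm $\widetilde{\mathrm{LF}}(\alpha,\delta)$ computes $\mathbf w^t$ by running LF(δ) on
$$\tilde{\mathbf x}^t=(1-\alpha/N)\mathbf x^t+(\alpha/N)\mathbf 1,$$
and it invests in $\tilde{\mathbf w}^t=(1-\alpha)\mathbf w^t+(\alpha/N)\mathbf 1$. Its regret is that of the portfolios $\tilde{\mathbf w}^t$ on the market $\mathbf x^t$.

**Theorem 4.2.** *Suppose $x_i^t>0$ and $\max_i x_i^t=1$ for all $t$. For $0<\alpha\le1/2$, $\delta>0$ and $\mathbf w\in\mathbf B$, the algorithm $\widetilde{\mathrm{LF}}(\alpha,\delta)$ satisfies*
$$R_T(\mathbf w)\le\frac{\ln N}{\delta}+2\alpha T+\frac{\delta T}{8(\alpha/N)^2}.\tag{6}$$
*If $T\ge2N^2\ln N$, $\alpha=(N^2\ln N/(8T))^{1/4}$ and $\delta=\sqrt{8\alpha^2\ln N/(N^2T)}$, the right side equals $2(2N^2\ln N)^{1/4}T^{3/4}$.*

**Proof.** We have $\alpha/N\le\tilde x_i^t\le1$ and $\mathbf w\cdot\tilde{\mathbf x}^t\ge\mathbf w\cdot\mathbf x^t$. Since $\sum_i x_i^t\ge1$ and $1/(1-\alpha)\le1+2\alpha\le e^{2\alpha}$,
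$$\tilde{\mathbf w}^t\cdot\mathbf x^t\ge(1-\alpha)\,\mathbf w^t\cdot\mathbf x^t+\frac\alpha N\ge(1-\alpha)\,\mathbf w^t\cdot\tilde{\mathbf x}^t\ge e^{-2\alpha}\,\mathbf w^t\cdot\tilde{\mathbf x}^t.$$
Theorem 4.1(i), applied to $\tilde{\mathbf x}^t$ with $r=\alpha/N$, gives (6). For the stated parameters, $\alpha\le1/2$ and the first and last terms of (6) both equal $\alpha T$. The total is $4\alpha T=2(2N^2\ln N)^{1/4}T^{3/4}$. □

Let $m=\lceil2N^2\ln N\rceil$. The *staged* algorithm divides time into stages of lengths $m,m,2m,4m,\dots$. In each stage it restarts $\widetilde{\mathrm{LF}}(\alpha,\delta)$, with the parameters that Theorem 4.2 assigns to the length of that stage.

**Theorem 4.3.** *The staged algorithm, run on the rescaled price relatives, is universal on all markets with positive price relatives.*

**Proof.** The right side of (6) increases with the number of days. Hence a stage of length $L$, finished or not, contributes at most $2(2N^2\ln N)^{1/4}L^{3/4}$ to the regret. For $T\ge m$, every stage begun during the first $T$ days has length at most $T$. Therefore
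$$R_T(\mathbf w)\le2(2N^2\ln N)^{1/4}T^{3/4}\Bigl(1+\sum_{j\ge0}2^{-3j/4}\Bigr)\le8(2N^2\ln N)^{1/4}T^{3/4}=o(T).\qquad\square$$

## 5. Sharpness analysis

This section is not needed for the proofs above. It shows that the worst case of estimate (3), namely $p_t=r$, is exactly what Theorem 4.1 requires. As in that theorem, the price relatives range over $[r,1]$ and are not rescaled.

**Proposition 5.1.** *Let $0<r<1$, $\delta>0$, $b\ge0$ and $K=1+r(e^{\delta/r}-1)$. The following are equivalent.*

*(a) There is a constant $C$ such that LF(δ) satisfies $R_T(\mathbf w)\le C+bT$ for all $T$, all $\mathbf w\in\mathbf B$, all price relatives in $[r,1]$ and all coefficients obeying (1).*

*(b) $K\le\exp(\delta e^b)$.*

**Proof.** Assume (b). The function $p(e^{\delta/p}-1)=\sum_{k\ge1}\delta^k/(k!\,p^{k-1})$ decreases in $p$, so $Z_t\le K\le\exp(\delta e^b)$. Steps (4) and (5), with $b$ in place of $a$, give (a) with $C=\ln N/\delta$.

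Now suppose (b) fails. Choose $y$ with $re^b<y<(r/\delta)\ln K$. Since $K\le e^{\delta/r}$, we have $r<y<1$. Write $v_t=w_1^t$. We construct a market in two phases.

In the second phase the price relatives are $(y,r,\dots,r)$. Stock 1 receives the left endpoint of (1), and the other stocks receive the right endpoint. Then $p_t=r+(y-r)v_t$, and each day multiplies the odds $v_t/(1-v_t)$ by
$$\frac{e^{\delta y/p_t}}{1+r(e^{\delta/p_t}-1)}.$$
This factor is continuous in $v_t$ and equals $e^{\delta y/r}/K<1$ at $v_t=0$. Hence there are $\varepsilon>0$ and $q<1$ such that it is at most $q$ whenever $v_t\le\varepsilon$.

In the first phase the price relatives are $(r,1,\dots,1)$, and all stocks receive the left endpoint. Each day multiplies the odds by at most $e^{-\delta(1-r)}$, so $v_t\le\varepsilon$ after finitely many days. At that point we switch permanently to the second phase. Then $v_t\to0$ and $p_t\to r$. For $\mathbf w=(1,0,\dots,0)$ this gives $R_T(\mathbf w)/T\to\ln(y/r)>b$, so (a) fails. □

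The least possible $b$ is thus $\ln\bigl((\ln K)/\delta\bigr)$. At $r=1/2$ we have $K=e^\delta\cosh\delta$, and this least value is $\delta/2+O(\delta^2)$ as $\delta\to0$. Since $\delta/(8r^2)=\delta/2$ there, the constant $1/8$ in Theorem 4.1 cannot be lowered for the class LF(δ) as a whole.

## 6. Conclusions

For price relatives in $[r,1]$, the wealth bound for LF(δ), and in particular for EG(η), follows from the series estimate (2), the fact that a portfolio weight is at most one, and the arithmetic–geometric mean inequality. Hoeffding's lemma proves more than the theorem needs, and Proposition 5.1 identifies the exact requirement. Its lower bound uses both endpoints of the coefficient interval, so it does not determine the worst case of any single member of the class, such as EG(η).
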